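# CERTIFYING THE COST OF SHARED QUANTILE SPACING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared quantile models give each input its own location and use one set of offsets for all inputs. Their prediction bounds contain an unknown approximation cost. We ask how small a value of this cost the data can certify. For $n$ bounded responses at $p$ equally likely inputs, with $\log^3n\le p\le n/\log^3n$, the answer is $\Theta(p/(n\log p))$. A differentially private procedure returns offsets and an upper confidence bound on their cost. This bound is at most $1+\eta$ times the optimal cost plus $O(p/(n\log p))$, with no density or shape assumption. No procedure, private or not, improves the additive term. The same rate is minimax for testing whether $p$ distributions are translates of one another, and for learning their common shape. Known locations would allow rates $\sqrt p/n$ and $1/n$, so unknown locations reduce the gain from pooling from polynomial to logarithmic.

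## 1 INTRODUCTION

A forecaster serving many stores or delivery routes may have few observations for each. One remedy is to fit a location for every input and reuse a single pattern of quantile gaps (Zou & Yuan, 2008). Before relying on that pattern, the forecaster needs evidence that it fits.

DP-ShareQ (Anonymous, 2027) learns this model under differential privacy (DP). Both of its prediction bounds start with the approximation cost of sharing, a population quantity that neither learner estimates. The cost measures how far the conditional distributions are from being translates of one another. With $n$ records and $p$ inputs, substituting empirical distributions resolves it to order $p/n$. This is also the error of fitting every input separately, so the substitution is too coarse at the scale where sharing must be judged.

In this paper, we determine how much finer a certificate can be. Pooling gains a factor $\log p$, and no more. For the upper bound, we express the error caused by imperfect alignment as an integral of positive parts of Bernoulli means, and estimate it by polynomial approximation. For the lower bound, we construct two residual distributions that differ in the phase of an oscillation. Unknown locations hide this phase at all inputs simultaneously. The upper bound holds under pure DP, and the lower bound holds without privacy.

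## 2 THE COST OF A SHARED MODEL

We observe $n$ i.i.d. copies of $(X,Y)$. The input $X$ is uniform on $\{1,\dots,p\}$. Given $X=j$, the response has an arbitrary CDF $F_j$ supported on $[-1,1]$. With indicator features, a shared curve has the form
$$q(j,\tau)=\beta_j+G^{-1}(\tau),$$
where the CDF $G$ supplies the offsets.

Let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. The pinball risk of $q$, integrated over $\tau\in(0,1)$, exceeds that of the true quantile function by $(2p)^{-1}\sum_j\|F_j-G(\cdot-\beta_j)\|^2$ (Gneiting & Raftery, 2007). Optimizing the locations leads to
$$\Delta(F,G)=\min_t\|F-G(\cdot-t)\|,\qquad \mathcal A(G)=\frac1{2p}\sum_j\Delta^2(F_j,G),\qquad \mathcal A_*=\min_G\mathcal A(G).\tag{1}$$
The aligned distance $\Delta$ is a pseudometric. For symmetric residuals, $\mathcal A_*$ is the cost in Equation (11) of Anonymous (2027), by Proposition 3 of that paper.

A *certificate* is a statistic $\widehat{\mathcal A}$ with $\mathbb P(\widehat{\mathcal A}\ge\mathcal A_*)\ge0.9$ for every population. Throughout, $n$ is sufficiently large and
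$$\log^3n\le p\le\frac n{\log^3n},\qquad r=\frac p{n\log p}.\tag{2}$$
Constants $c,C>0$ may change between occurrences. In Theorem 2, Proposition 3, and their proofs, they and the threshold for $n$ may depend on the privacy budget $\varepsilon$ and a relative accuracy $\eta$. In the lemmas and the lower bound they are universal.

## 3 PRIVATE CERTIFICATION OF THE SHARED MODEL

We use $\varepsilon$-DP under replacement of one input–response record (Dwork & Roth, 2014).

### 3.1 SCORING AN INPUT WITH UNKNOWN LOCATION

Let $F,G$ be supported on $[-2,2]$. For independent $Y,Y'\sim F$ and $Z,Z'\sim G$, put $V=Y-Z$. The energy identity gives
$$D(t):=\|F-G(\cdot-t)\|^2=\mathbb E|V-t|-\tfrac12\mathbb E|Y-Y'|-\tfrac12\mathbb E|Z-Z'|.$$
Thus $D$ is convex, with right derivative $w(t)=2\mathbb P(V\le t)-1$. It is minimized at any median of $V$, the shift of Hodges & Lehmann (1963).

For a trial shift $\hat t\in[-4,4]$, set $\sigma_t=1$ if $t<\hat t$ and $\sigma_t=-1$ otherwise. Integrating $w$ from a minimizer to $\hat t$ gives
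$$\Delta^2(F,G)=D(\hat t)-\int_{-4}^4\{\sigma_tw(t)\}_+\,dt.\tag{3}$$
The first term has an unbiased estimator. For the second, we approximate the positive part by a polynomial.

**Polynomial correction.** Fix a batch size $m$ and an odd integer $K$ with $\sqrt m\le K\le m/4$. Let $\chi$ be the even polynomial of degree $K-1$ with $\chi(\sin\vartheta)=\sin(K\vartheta)/(K\sin\vartheta)$. Following Jackson's classical construction, define
$$\kappa=\frac{\chi^4}{\int_{-1}^1\chi^4},\qquad P(w)=\int_{-1}^w(w-y)\kappa(y)\,dy.$$
The degree of $P$ is at most $m$. For $B\in\{\pm1\}^m$, obtain $\widehat P(B)$ by replacing each monomial $w^a$ with the average of all products of $a$ distinct entries of $B$. If the entries are i.i.d. with mean $w$, then $\mathbb E\widehat P(B)=P(w)$.

**The statistic.** Take three independent batches of $m$ pairs $(Y_i,Z_i)$, with differences $V_i$. The first gives a sample median $\hat t$ of the $V_i$. The second gives functions $\zeta_i=\mathbf 1\{Y_i\le\cdot\}-\mathbf 1\{Z_i+\hat t\le\cdot\}$. The third gives signs $B_i(t)=2\cdot\mathbf 1\{V_i\le t\}-1$. We estimate Equation (3) by
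$$U=\widehat D-\int_{-4}^4\widehat P(\sigma_tB(t))\,dt,\qquad \widehat D=\frac1{m(m-1)}\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle.\tag{4}$$

### 3.2 SELECTING AND CERTIFYING THE OFFSETS

Set $m=\lfloor n/(8p)\rfloor$ and $T=p^{1/8}/m$. Let $K$ be the largest odd integer at most $\sqrt{c_1m\log p}$, for a small universal $c_1$ fixed in Appendix A.4. At each input, retain the first $4m$ responses, pad with zeros if needed, and permute them at random. Use $m$ of them for candidates and $3m$ for scores.

**Candidate offsets.** Choose a uniformly random set $\mathcal J$ of $J=\lceil\log^2p\rceil$ inputs. Divide $[-1,1]$ into $\lceil2/r\rceil$ equal bins. For each $j\in\mathcal J$, release the bin proportions with independent Laplace noises of scale $4/(m\varepsilon)$. On each bin, let $\widetilde F_j$ be the sum of the noisy proportions of the earlier bins. Extend it by zero on the left and one on the right.

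For every choice of bin endpoints $(t_j)_{j\in\mathcal J}$, project $J^{-1}\sum_{j\in\mathcal J}\widetilde F_j(\cdot+t_j)$ in $L^2$ onto the CDFs supported on $[-2,2]$. These projections form the candidate set $\mathcal G$.

**Scores.** For $G\in\mathcal G$, compute $U_j$ from Equation (4), using the scoring responses of input $j$ and fresh draws from $G$. Let $\widehat F_j$ be the empirical CDF of those responses, and put $\widehat\Delta_j=\Delta(\widehat F_j,G)$. Define
$$\widetilde U_j=\widehat\Delta_j^2+\operatorname{clip}_{[-T,T]}(U_j-\widehat\Delta_j^2),\qquad S(G)=\frac1{2p}\sum_j\widetilde U_j.\tag{5}$$

**Output.** Draw $\widehat G\in\mathcal G$ with probability proportional to $\exp\{-\varepsilon pS(G)/(16T)\}$. Release $\widetilde S$, which is $S(\widehat G)$ plus Laplace noise of scale $8T/(p\varepsilon)$. The certificate is
$$\widehat{\mathcal A}=\frac{\widetilde S+C_1r}{1-\gamma}.$$
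Here $\gamma\in(0,1)$ satisfies $(1+\gamma)^2/(1-\gamma)\le1+\eta$, and $C_1$ is fixed in Appendix A.4.

**Proposition 1 (Privacy).** *The pair $(\widehat G,\widehat{\mathcal A})$ is $\varepsilon$-DP.*

Appendix A.1 gives the proof.

## 4 STATISTICAL GUARANTEES FOR CERTIFICATION

### 4.1 ACCURACY OF THE CERTIFICATE

**Theorem 2 (Certified offsets).** *Fix $\varepsilon,\eta>0$. For every population, with probability at least $0.9$,*
$$\mathcal A_*\le\mathcal A(\widehat G)\le\widehat{\mathcal A}\le(1+\eta)\mathcal A_*+C\frac p{n\log p}.$$

The conditional distributions may have atoms, gaps, and different shapes. The procedure examines $n^{O(\log^2p)}$ candidates. If only the certificate is needed, comparing inputs in pairs avoids this search.

**Proposition 3 (Polynomial-time certificate).** *A polynomial-time $\varepsilon$-DP statistic satisfies $\mathcal A_*\le\widehat{\mathcal A}\le(2+\eta)\mathcal A_*+Cr$ with probability at least $0.9$, for every population.*

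Appendices A.2–A.5 prove both results.

### 4.2 A MATCHING LOWER BOUND

Let $\mathcal S$ contain the populations in which every $F_j$ has a density that is symmetric about its center and bounded by a sufficiently large universal constant.

**Theorem 4 (Limits of pooling).** *There is $c>0$ such that the following hold for all procedures, private or not.*

*(a) If $\widehat{\mathcal A}$ is a certificate on $\mathcal S$, some population in $\mathcal S$ has $\mathcal A_*=0$ and $\mathbb P(\widehat{\mathcal A}\ge cr)\ge0.88$.*

*(b) Every test of $\mathcal A_*=0$ against $\mathcal A_*\ge cr$ on $\mathcal S$ has worst-case error probabilities summing to at least $0.98$.*

*(c) For every estimator $\widehat G$, some population in $\mathcal S$ has $\mathcal A_*=0$ and $\mathbb P(\mathcal A(\widehat G)\ge cr)\ge0.49$.*

The hard densities are $g(y)(1\pm\cos ky)$ for a smooth envelope $g$. Their squared aligned distance is at least of order $k^{-2}$. Informally, $s$ responses reveal where the oscillation peaks, but locate the envelope only to within $s^{-1/2}$. For $k$ of order $\sqrt{s\log p}$, even $p$ inputs cannot reveal whether a peak or a trough lies at the center. Appendices A.6 and A.7 give the proof.

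**Corollary 5 (Testing and learning a common shape).** *The minimax separation in $\mathcal A_*$ for testing whether $F_1,\dots,F_p$ are translates is $\Theta(r)$. When they are translates, the minimax error in $\Delta^2$ for their common shape, at confidence $0.9$, is $\Theta(r)$. Both statements hold without privacy and at every fixed $\varepsilon>0$.*

For the upper bounds, apply Theorem 2 and reject when $\widehat{\mathcal A}>Cr$. For translates, $\mathcal A(\widehat G)=\Delta^2(F_1,\widehat G)/2$.

**The price of unknown locations.** Suppose the optimal locations were supplied. The pooled residual CDF would then have squared error $O(1/n)$. A nonprivate certificate would need only the additive term $O(\sqrt p/n)$, as Appendix A.5 shows.

| Task | Empirical CDFs | Optimal, locations unknown | Locations known |
|---|---|---|---|
| Certifying the cost | $O(p/n)$ | $\Theta(p/(n\log p))$ | $O(\sqrt p/n)$ |
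| Learning common offsets | $O(p/n)$ | $\Theta(p/(n\log p))$ | $O(1/n)$ |

The rate $p/n$ for offsets is available from one input alone. In the worst case, the other $p-1$ inputs improve it by only a logarithm.

## 5 RELATED WORK

The shared cost comes from Anonymous (2027), who treat it as a population term. Koenker & Xiao (2002) test the location-shift hypothesis in fixed dimension. Rizzo & Székely (2010), Zhan & Hart (2014), and Kim (2019) test equality of several or many distributions. Collier (2012) tests whether two smooth curves in Gaussian noise agree up to one shift. To our knowledge, no minimax rate was known for testing with a growing number of unknown shifts.

The locations are incidental parameters in the sense of Neyman & Scott (1948). Deconvolution from replicates gives identification, consistency, and rates for a fixed number of replicates (Neumann, 2007; Delaigle et al., 2008; Capitao-Miniconi et al., 2024). That literature assumes that the error distribution is shared across individuals, which is the assumption we check.

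Estimating a nonsmooth functional through an approximating polynomial is due to Lepski et al. (1999) and Cai & Low (2011). Acharya et al. (2018) privatize estimators of this type. The closest logarithmic gain is that of Vinayak et al. (2019), who learn the distribution of $N$ coin biases from $t$ tosses each at rate $(t\log N)^{-1/2}$. Here Equations (3) and (7) reduce alignment of arbitrary distributions to Bernoulli means. Our candidates use Maurey's sampling argument (Pisier, 1981), and our selection is the exponential mechanism (McSherry & Talwar, 2007). The hidden phase is analogous to Gaussian smoothing modulo a lattice (Micciancio & Regev, 2007).

## 6 LIMITATIONS AND CONCLUSION

Our results cover equally likely categorical inputs in the range (2). We have not optimized the constants or run experiments. The cost $\mathcal A(\widehat G)$ evaluates offsets at their best locations, so prediction also incurs location error. The hard densities are multimodal, and we do not determine the rate under unimodality.

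The cost of shared quantile spacing can be certified privately below the error of separate fits. The attainable margin is a factor of order $\log p$.

## REFERENCES

J. Acharya, G. Kamath, Z. Sun, and H. Zhang. INSPECTRE: Privately estimating the unseen. *ICML*, 2018.

Anonymous. Private conditional quantile functions through shared location learning. Submitted to *ICLR*, 2027.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

O. Collier. Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics*, 2012.

A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics*, 2008.

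C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

J. L. Hodges and E. L. Lehmann. Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 1963.

I. Kim. Comparing a large number of multivariate distributions. arXiv:1904.05741, 2019.

R. Koenker and Z. Xiao. Inference on the quantile regression process. *Econometrica*, 2002.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

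M. H. Neumann. Deconvolution from panel data with unknown error distribution. *Journal of Multivariate Analysis*, 2007.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

M. L. Rizzo and G. J. Székely. DISCO analysis: A nonparametric extension of analysis of variance. *Annals of Applied Statistics*, 2010.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

D. Zhan and J. D. Hart. Testing equality of a large number of densities. *Biometrika*, 2014.

H. Zou and M. Yuan. Composite quantile regression and the oracle model selection theory. *Annals of Statistics*, 2008.

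## A PROOFS OF THE GUARANTEES

We prove privacy first, then the accuracy of the statistic and the certificates, and finally the lower bound.

### A.1 PRIVACY

Replacing a record changes the retained multiset at no more than two inputs, by one replacement each. After coupling the random permutations, it suffices to prove $\varepsilon/2$-DP for a change in one retained response.

A change in a candidate response moves at most one histogram, by at most $2/m$ in $\ell_1$. The histogram release is therefore $\varepsilon/2$-DP. All later steps use this response only through that release.

For a change in a scoring response, condition on the candidates and the simulated draws. The CDF $\widehat F_j$ moves by at most $2/(3m)$ in $L^1$. Each $\|\widehat F_j-G(\cdot-t)\|^2$, and hence $\widehat\Delta_j^2$, moves by at most $4/(3m)\le2T$. Thus $\widetilde U_j$ moves by at most $4T$, and $S(G)$ by at most $2T/p$. The selection and the Laplace release are each $\varepsilon/4$-DP. This proves Proposition 1. □

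### A.2 ESTIMATING A POSITIVE PART

Write $L=K^2/m\ge1$ and $b(w)=P(w)-w_+$.

**Lemma 6 (Localized bias and variance).** *On $[-1,1]$, the function $b$ is even. For i.i.d. signs with mean $w$,*
$$0\le b(w)\le\frac C{K(1+K^2w^2)},\qquad \operatorname{sd}\widehat P(B)\le\frac1{\sqrt m}\left(\mathbf 1\{w>0\}+\frac{e^{CL}}{1+mw^2}\right).$$

*Proof.* **Bias.** We have $\chi(\sin\vartheta)=K^{-1}\sum_{|j|\le(K-1)/2}e^{2ij\vartheta}$. This is at least $1/2$ for real $|\vartheta|\le1/K$, so $\int_{-1}^1\chi^4\ge c/K$. For complex $z=\sin\vartheta$, the two formulas for $\chi$ give $|\chi(z)|\le e^{K|\operatorname{Im}\vartheta|}\min\{1,1/(K|z|)\}$. Consequently
$$|\kappa(z)|\le CKe^{4K|\operatorname{Im}\vartheta|}(1+K|z|)^{-4}.\tag{6}$$
Since $\kappa$ is an even probability density on $[-1,1]$, we have $b(w)=\int_{|w|}^1(y-|w|)\kappa(y)\,dy$. Equation (6) gives the bias bound. It also gives $0\le P'(w)\le\mathbf 1\{w>0\}+C/(1+mw^2)$.

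**Variance.** We may assume $|w|<1$. Put $c_a=P^{(a)}(w)/a!$. Expanding in the centered variables $B_i-w$ gives
$$\widehat P(B)=\sum_{a=0}^mc_a\binom ma^{-1}\sum_{|I|=a}\prod_{i\in I}(B_i-w),\qquad \operatorname{Var}\widehat P(B)=\sum_{a=1}^m\frac{c_a^2(1-w^2)^a}{\binom ma}.$$
The term $a=1$ is at most $P'(w)^2/m$.

For $a\ge2$, consider the circle $|z-w|=\rho$ with $\rho=2\sqrt{a(1-w^2)/m}$. The identity
$$|\sin(u+iv)-w|^2=(\sin u-w\cosh v)^2+(1-w^2)\sinh^2v$$
shows that $|\operatorname{Im}\vartheta|\le2\sqrt{a/m}$ on this circle. Also $1+\sqrt m|w|\le3\sqrt a\,(1+K|z|)$ there. By Equation (6), the maximum of $|\kappa|$ on the circle is at most
$$M_a=CKa^2e^{8\sqrt{La}}(1+mw^2)^{-2}.$$
Cauchy's estimate for $P''=\kappa$ gives $|c_a|\le\rho^{2-a}M_a$. Since $\binom ma\ge(m/a)^a$, the $a$th variance term is at most
$$4^{-a}\rho^4M_a^2\le\frac{CL\,a^6\,4^{-a}e^{16\sqrt{La}}}{m(1+mw^2)^4}.$$
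Use $16\sqrt{La}\le a+64L$ and sum over $a$. □

### A.3 ESTIMATING THE ALIGNED DISTANCE

**Lemma 7 (Error of the statistic).** *For any $F,G$ supported on $[-2,2]$, with $\Delta=\Delta(F,G)$,*
$$|\mathbb EU-\Delta^2|\le C\left(\frac\Delta K+\frac1{K^2}\right),\qquad \operatorname{Var}U\le e^{CL}\left(\frac{\Delta^2}m+\frac1{m^2}\right).$$

*Proof.* **The slope is rarely small.** Let $t_*\in[-4,4]$ minimize $D$. For $t\in[-4,4]$, put $u=|t-t_*|$. Convexity gives $D(t)\le\Delta^2+|w(t)|u$. The functions $G(\cdot-t)$ and $G(\cdot-t_*)$ are at $L^1$ distance $u$ and agree outside $[-6,6]$. By Cauchy–Schwarz and the triangle inequality,
$$u\le C\{\sqrt{D(t)}+\Delta\}\le C\{2\Delta+\sqrt{|w(t)|u}\}.$$
Hence $u\le C(\Delta+|w(t)|)$, and $\{t\in[-4,4]:|w(t)|\le a\}$ has length at most $C(\Delta+a)$. Integrating over level sets gives, for every $N>0$,
$$\int_{-4}^4\frac{dt}{1+N^2w(t)^2}\le\int_0^1C\left(\Delta+\frac1{N\sqrt v}\right)dv\le C\left(\Delta+\frac1N\right).\tag{7}$$

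**Bias.** We have $\mathbb E[\widehat D\mid\hat t]=D(\hat t)$. Equation (3) and the evenness of $b$ give
$$\mathbb E[U\mid\hat t]=\Delta^2-\int_{-4}^4b(w(t))\,dt.$$
Lemma 6 and Equation (7) with $N=K$ bound the integral as claimed. This conditional mean does not depend on $\hat t$, so $\operatorname{Var}U=\mathbb E\operatorname{Var}(U\mid\hat t)$.

**Variance.** If $\sigma_tw(t)>0$, the first batch's empirical version of $w(t)$ is zero or has the wrong sign. Hoeffding's inequality gives
$$\mathbb P\{\sigma_tw(t)>0\}\le e^{-mw(t)^2/2}.$$
By Lemma 6 and Minkowski's inequality, the integral in Equation (4), centered given $\hat t$, has root mean square at most
$$\frac1{\sqrt m}\int_{-4}^4\left(e^{-mw(t)^2/4}+\frac{e^{CL}}{1+mw(t)^2}\right)dt\le\frac{e^{CL}}{\sqrt m}\left(\Delta+\frac1{\sqrt m}\right).$$
The last step is Equation (7) with $N=\sqrt m$.

Since $\|\zeta_i\|^2\le8$, the variance formula for a U-statistic of order two gives $\operatorname{Var}(\widehat D\mid\hat t)\le C\{D(\hat t)/m+1/m^2\}$. Finally, Equations (3) and (7) give
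$$\mathbb ED(\hat t)\le\Delta^2+\int_{-4}^4|w(t)|e^{-mw(t)^2/2}\,dt\le C(\Delta^2+1/m).$$
Combining the two contributions proves the variance bound. □

### A.4 ACCURACY OF THE CERTIFIED OFFSETS

Choose $c_1$ so that the factor $e^{CL}$ in Lemma 7 is at most $p^{1/16}$. For large $n$, Equation (2) gives $\sqrt m\le K\le m/4$, $K^{-2}\le Cr$, and $1/m\asymp r\log p$.

By Chernoff's bound, padding occurs with probability at most $pe^{-n/(8p)}\le0.01$. Condition on an input sequence that needs none. The retained responses are then independent draws from their $F_j$.

**The optimal offsets.** Translate any $G$ so that zero is a median. For independent $Y\sim F_j$ and $Z\sim G$, the difference $Y-Z$ then has a median in $[-1,1]$. We may therefore restrict the locations in Equation (1) to $[-1,1]$. For fixed locations, the best $G$ is the average of the aligned CDFs. By compactness, the optimum is attained at some $\beta\in[-1,1]^p$, with $G_*=p^{-1}\sum_jF_j(\cdot+\beta_j)$ supported on $[-2,2]$. Using these locations for any other $G$ gives
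$$\mathcal A(G)\le\mathcal A_*+\tfrac12\|G-G_*\|^2.\tag{8}$$

**A good candidate.** Let $t_j$ be the bin endpoint nearest $\beta_j$. The difference $J^{-1}\sum_{j\in\mathcal J}\widetilde F_j(\cdot+t_j)-G_*$ has four parts.

- Sampling $\mathcal J$ contributes mean squared norm at most $2\mathcal A_*/J$.
- Rounding $\beta_j$ contributes at most $r$, because $\|F-F(\cdot-t)\|^2\le|t|$ for every CDF.
- Binning contributes at most $r$, because the bias on a bin is at most that bin's mass.
- The centered errors $\widetilde F_j-\mathbb E\widetilde F_j$ are independent. Each has mean squared norm at most $C/m+C/(rm^2)\le C\log p/m$, so their average contributes at most $Cr$.

Projection cannot increase the distance to $G_*$. By Markov's inequality and Equation (8), with probability at least $0.99$,
$$\min_{G\in\mathcal G}\mathcal A(G)\le(1+C/J)\mathcal A_*+Cr\le(1+\gamma)\mathcal A_*+Cr.\tag{9}$$

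**Bias of the scores.** Condition on $\mathcal G$, which is independent of the scoring responses. Fix $G\in\mathcal G$, and put $\Delta_j=\Delta(F_j,G)$ and $e_j=\|\widehat F_j-F_j\|$. The triangle inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$|\widehat\Delta_j^2-\Delta_j^2|\le2\Delta_je_j+e_j^2,\qquad \mathbb P(e_j>u)\le2e^{-3mu^2}.\tag{10}$$
By Lemma 7 and Equation (10), clipping changes the mean of $U_j$ by at most
$$T^{-1}\mathbb E(U_j-\widehat\Delta_j^2)^2\le Cp^{-1/16}(\Delta_j^2+1/m).$$
Adding the bias in Lemma 7 and averaging over $j$ yields
$$|\mathbb ES(G)-\mathcal A(G)|\le C\left\{\sqrt{r\mathcal A(G)}+r+p^{-1/16}\mathcal A(G)\right\}.\tag{11}$$

**Concentration.** Equations (5) and (10) bound the subexponential norm of $\widetilde U_j-\mathbb E\widetilde U_j$ by $C(T+\Delta_j/\sqrt m)$. We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form. For $u\ge1$, a sum of independent centered variables with subexponential norms $a_j$ exceeds $Cu(\sum_ja_j^2)^{1/2}$ in absolute value with probability at most $2e^{-u}$. Outside that event,
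$$|S(G)-\mathbb ES(G)|\le Cup^{-1/2}\left\{T+\sqrt{\mathcal A(G)/m}\right\}\le Cup^{-3/8}\{\mathcal A(G)+1/m\}.$$
Take $u=\log(200|\mathcal G|)\le CJ\log n\le Cp^{1/3}\log^2p$. Then $up^{-3/8}=o(1/\log p)$. A union bound and Equation (11) show that, with probability at least $0.99$,
$$|S(G)-\mathcal A(G)|\le\gamma\mathcal A(G)+Cr\qquad\text{for all }G\in\mathcal G.\tag{12}$$

**Selection.** With probability at least $0.98$, both $S(\widehat G)-\min_{\mathcal G}S$ and $|\widetilde S-S(\widehat G)|$ are at most $CTu/(p\varepsilon)\le Cr$. Together with Equations (9) and (12), this gives a constant $C_1$ such that
$$(1-\gamma)\mathcal A(\widehat G)-C_1r\le\widetilde S\le(1+\gamma)^2\mathcal A_*+C_1r.$$
The failure probabilities sum to at most $0.05$. Theorem 2 follows from the definition of $\widehat{\mathcal A}$. □

### A.5 PAIRWISE CERTIFICATION

Put $\mathcal B=(2p^2)^{-1}\sum_{j<j'}\Delta^2(F_j,F_{j'})$. The pairwise formula for a variance gives
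$$\mathcal B\le\frac1{2p^2}\sum_{j<j'}\|F_j(\cdot+\beta_j)-F_{j'}(\cdot+\beta_{j'})\|^2=\mathcal A_*\le\frac1p\sum_j\mathcal A(F_j)=2\mathcal B.\tag{13}$$

For each pair, compute the clipped statistic in Equation (5) with the scoring responses of $j'$ as the draws $Z_i$ and with $\widehat\Delta=\Delta(\widehat F_j,\widehat F_{j'})$. Let $\widehat{\mathcal B}$ be the sum of these statistics divided by $2p^2$. Equation (10) applies with $e_j+e_{j'}$, up to constants, so the bias bound (11) holds with $\mathcal B$ in place of $\mathcal A(G)$. Each summand is independent of all but $2p$ summands. Hence
$$\operatorname{Var}\widehat{\mathcal B}\le Cp^{-1}(T^2+\mathcal B/m).$$

One retained response changes $\widehat{\mathcal B}$ by at most $2T/p$. Adding Laplace noise of scale $8T/(p\varepsilon)$ therefore gives an $\varepsilon$-DP release $\widetilde{\mathcal B}$. By Chebyshev's inequality, $|\widetilde{\mathcal B}-\mathcal B|\le\gamma\mathcal B+Cr$ with probability at least $0.9$. Return $2(\widetilde{\mathcal B}+Cr)/(1-\gamma)$ with $\gamma$ small enough, and apply Equation (13).

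The value $\widehat P(B)$ depends only on the number of positive signs. Thus the integral in Equation (4) is a finite sum over sorted differences, and the computation takes polynomially many arithmetic operations. This proves Proposition 3. □

If the optimal locations are known, use $\widehat D$ alone with $\hat t=\beta_j-\beta_{j'}$. By Equation (13), the normalized sum is unbiased for $\mathcal A_*$. Its variance is at most $Cp^{-1}(\mathcal A_*/m+1/m^2)$, which gives the additive term $\sqrt p/n$.

### A.6 A HIDDEN PHASE

Let $\ell=\lceil\log p\rceil\ge2$ and $s=\lceil8n/p\rceil$. Equation (2) gives $s\ge\ell^3$.

**Lemma 8 (Indistinguishable shapes).** *There are CDFs $G_+,G_-$ with even, universally bounded densities on $[-\frac12,\frac12]$, and a density $g$ on that interval, with the following properties. First, $\Delta^2(G_+,G_-)\ge c/(s\ell)$. Second, let $Q_\pm$ be the law of $(\theta+E_1,\dots,\theta+E_s)$, where $\theta\sim g$ and $E_i\sim G_\pm$ are independent. Then $\operatorname{TV}(Q_+,Q_-)\le0.01/p$.*

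*Proof.* **The envelope.** On $(-\frac14,\frac14)$, take the density
$$g_0(y)\propto\exp\left(-\frac1{1/4+y}-\frac1{1/4-y}\right).$$
Let $\delta$ be the distance from $y$ to the boundary. For real $u\ge\delta$ and complex $|z|\le\delta/10$, we have $\operatorname{Re}\frac1{u+z}\ge\frac{10}{11u}$. Cauchy's estimate therefore gives $|g_0^{(a)}(y)|/a!\le C(10/\delta)^ag_0(y)^{10/11}$. For a universal $C_0\ge1$ and all $a\ge1$, it follows that
$$\int\frac{(g_0^{(a)}/a!)^2}{g_0}\le C\sup_{\delta>0}\,(10/\delta)^{2a}e^{-9/(11\delta)}\le\nu_a^2,\qquad \nu_a:=(C_0a)^a.\tag{14}$$

Set $k=2e^9C_0\sqrt{s\ell}$. Let $g$ be $g_0$ convolved with the uniform density on $[-\pi/k,\pi/k]$. By Cauchy–Schwarz, Equation (14) also holds for $g$. The Fourier transform of $g$ vanishes at all nonzero multiples of $k$. Hence
$$f_\omega(y)=g(y)\{1+\cos(ky-\omega)\}$$
is a density for every $\omega$. Let $G_+$ and $G_-$ have densities $f_0$ and $f_\pi$.

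Put $h_a=g^{(a)}/(a!\,g)$. For $a\ge1$ and every $\omega$, integration by parts and $f_\omega\le2g$ give
$$\int h_af_\omega=0,\qquad\int h_a^2f_\omega\le2\nu_a^2.\tag{15}$$

**Separation.** The mean of $\cos ky$ is $\frac12$ under $G_+$ and $-\frac12\cos kt$ under $G_-(\cdot-t)$. For $|t|\le\pi/(2k)$, integration by parts gives $\frac12\le\sqrt2k\|G_+-G_-(\cdot-t)\|$. For larger $|t|$, the two means differ by $|t|$ and the supports lie in an interval of length $1+|t|$. The squared distance is then at least $t^2/(1+|t|)$. Together these give $\Delta^2(G_+,G_-)\ge1/(8k^2)$.

**Removing the phase.** For $y\in\mathbb R^s$, define
$$\Lambda(y,\theta)=g(\theta)\prod_ig(y_i-\theta),\qquad W(y,\alpha)=\prod_i\{1+\cos(ky_i-\alpha)\}=\sum_{j=-s}^sW_j(y)e^{ij\alpha}.$$
The densities of $Q_+$ and $Q_-$ are $\int\Lambda(y,\theta)W(y,k\theta+\omega)\,d\theta$, with $\omega=0$ and $\omega=\pi$. The term $j=0$ is common to both. Since $W\ge0$, we have $|W_j|\le W_0$, and $W_0$ is the average of $W$ over $\alpha$.

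In each term with $j\ne0$, integrate by parts $\ell$ times in $\theta$. Using $\sum_{j\ne0}|j|^{-\ell}\le4$, we obtain
$$\operatorname{TV}(Q_+,Q_-)\le4k^{-\ell}\sup_\alpha\iint|\partial_\theta^\ell\Lambda(y,\theta)|\,W(y,\alpha)\,dy\,d\theta.\tag{16}$$

**Bounding the derivative.** For fixed $\alpha$, the product $\Lambda(y,\theta)W(y,\alpha)$ is a probability density. Under it, $\theta\sim g$, and given $\theta$ the variables $u_i=y_i-\theta$ are i.i.d. with density $f_{\alpha-k\theta}$. By Leibniz's rule, the integral in Equation (16) is $\ell!\,\mathbb E|H|$, where
$$H=\sum_{a_0+\dots+a_s=\ell}(-1)^{\ell-a_0}h_{a_0}(\theta)\prod_{i=1}^sh_{a_i}(u_i).$$

Expand $\mathbb EH^2$ over pairs of multi-indices $a,a'$, and condition on $\theta$. By Equation (15), a pair contributes zero unless $a_i$ and $a_i'$ are both zero or both positive for every $i\ge1$. With $\nu_0=1$, each remaining pair contributes at most
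$$\nu_{a_0}\nu_{a_0'}\prod_{i\ge1:\,a_i>0}2\nu_{a_i}\nu_{a_i'}.$$
Every pair has total degree $2\ell$. Thus, for any $z>0$ and $M=\sum_{a=1}^\ell\nu_az^a$,
$$\mathbb EH^2\le z^{-2\ell}(1+M)^2(1+2M^2)^s.$$

Choose $z=\sqrt{\ell/s}/(2C_0)$. Since $s\ge\ell^3$, we have $C_0\ell z\le\frac12$, and so
$$M\le C_0z\sum_{a\ge1}a\,2^{1-a}=2\sqrt{\ell/s}\le1.$$
Therefore $\mathbb E|H|\le2z^{-\ell}e^{4\ell}$. Substituting in Equation (16) and using $\ell!\le\ell^\ell$ gives
$$\operatorname{TV}(Q_+,Q_-)\le8\left(\frac{2e^4C_0\sqrt{s\ell}}k\right)^\ell=8e^{-5\ell}\le\frac{0.01}p.\qquad\square$$

### A.7 PROOF OF THE LOWER BOUND

Draw the $p$ locations independently from $g$. We define three priors on $\mathcal S$. The first uses residual CDF $G_+$ at every input, and the second uses $G_-$ at every input. The third uses $G_-$ at $\lfloor p/2\rfloor$ fixed inputs and $G_+$ at the others.

By Chernoff's bound, some input occurs more than $s$ times with probability at most $p2^{-s}\le0.01$. Given any other input sequence, the response vectors at different inputs are independent, and each has a marginal law of $Q_+$ or $Q_-$. By Lemma 8, the three laws of the whole sample are pairwise within total variation $0.02$.

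Put $\Delta_0^2=\Delta^2(G_+,G_-)$, so that $\Delta_0^2\ge cr$. For every $G$, the triangle inequality gives
$$\Delta^2(G_+,G)+\Delta^2(G_-,G)\ge\Delta_0^2/2.\tag{17}$$
Hence $\mathcal A_*\ge\Delta_0^2/12$ under the third prior, while $\mathcal A_*=0$ under the first two. The total variation bound now proves (b).

A certificate is at least $\Delta_0^2/12$ with probability at least $0.9$ under the third prior. The same event has probability at least $0.88$ under the first prior, and hence for some fixed locations. This proves (a).

By Equation (17), the events $\Delta^2(G_+,\widehat G)<\Delta_0^2/4$ and $\Delta^2(G_-,\widehat G)<\Delta_0^2/4$ are disjoint. One of them has probability at most $0.51$ under its own prior. For some fixed locations under that prior, $\mathcal A(\widehat G)\ge\Delta_0^2/8$ with probability at least $0.49$. This proves (c) and completes Theorem 4. □
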